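# A short proof of the complexity bound for Ramana's gap-free dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pólik and Terlaky showed that Ramana's dual of a semidefinite program, with matrices of order $n$ and $k$ auxiliary stages, can be written over a homogeneous cone with complexity parameter $(n+1)k+n$. We prove this using only linear algebra and one-variable calculus. Along every line, the barrier of one stage agrees to third order with the log-determinant barrier of a symmetric matrix of order $n+1$, and self-concordance can be read off from the eigenvalues of that matrix. When the homogenizing variables are fixed at one, the same argument gives the parameter $n(k+1)$.

*Key words:* Ramana's dual, semidefinite optimization, self-concordant barrier, Siegel cone, arrow matrix

## 1. Introduction

Ramana [8] constructed an explicit dual for semidefinite optimization that closes the duality gap without a constraint qualification. It has $k$ semidefinite blocks of order $2n$ and one of order $n$, which gives the complexity parameter $2nk+n$. Pólik and Terlaky [7] lowered this to $(n+1)k+n$. They recognized each large block as a Siegel cone in the sense of Vinberg [10], and then applied the results of Güler and Tunçel [2] on barriers for homogeneous cones. The correctness of Ramana's dual is a separate question, for which simpler proofs are given in [3, 6].

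The difficulty in the complexity bound lies in showing that

$$-\ln\det\left(X-U^TU/t\right)-\ln t$$

is self-concordant. This can also be deduced from the composition theorem of Nesterov and Nemirovski [5, Proposition 5.1.7]; see also [4, Theorem 5.4.4] and [1, Section 3.1]. The third-derivative estimates are then contained in the proof of that theorem. Closest to our aim is the work of Shevchenko [9], which, according to its abstract, uses invariance under a transitive group and gives direct proofs of self-concordance for homogeneous cones.

Our proof has two steps. The first, moving the base point to the identity by an automorphism, is standard. The second replaces the matrix $U$ by the vector of its column norms, which changes the barrier only in fourth order. We do not know of an earlier use of this step. It removes the need to differentiate the barrier or to estimate mixed terms, and self-concordance reduces to $|\sum\lambda_i^3|\le(\sum\lambda_i^2)^{3/2}$. None of the results above is used in the proof. We treat the cone needed in [7], and do not reprove the general theorems of [2, 5, 9].

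### 1.1. Notations

We write $\mathbb S^n$ for the real symmetric matrices of order $n\ge1$, and $\mathbb S^n_+$ for the positive semidefinite ones. The relations $X\succeq0$ and $X\succ0$ denote positive semidefiniteness and definiteness, and $X\bullet Y=\operatorname{Tr}(X^TY)$. Block diagonal matrices are written with $\operatorname{Diag}$. A cone is *homogeneous* if its linear automorphisms act transitively on its interior.

## 2. Ramana's dual and its complexity parameter

Given $A_1,\dots,A_m,C\in\mathbb S^n$ and $b\in\mathbb R^m$, consider the problem

$$\sup\Big\{b^Ty:\ C-\sum_{i=1}^m y_iA_i\succeq0\Big\}.\tag{P}$$

Ramana's dual has variables $X^j\in\mathbb S^n$ and $Z^j\in\mathbb R^{n\times n}$ for $1\le j\le k+1$:

$$\begin{aligned}
\min\quad & C\bullet(X^{k+1}+Z^{k+1})\\
& A_i\bullet(X^{k+1}+Z^{k+1})=b_i, && 1\le i\le m,\\
& C\bullet(X^j+Z^j)=A_i\bullet(X^j+Z^j)=0, && 1\le i\le m,\ 1\le j\le k,\\
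& Z^1=0,\qquad X^{k+1}\succeq0,\\
& \begin{pmatrix}X^j&(Z^{j+1})^T\\ Z^{j+1}&I\end{pmatrix}\succeq0, && 1\le j\le k.
\end{aligned}\tag{R}$$

If (P) has a finite optimal value and $k$ is suitably chosen, then (R) attains the same value [8]. Our results hold for every $k\ge0$ and do not depend on this fact.

### 2.1. The Siegel cone formulation

For $w=(X,U,t)$ in $E=\mathbb S^n\times\mathbb R^{n\times n}\times\mathbb R$, put

$$M(w)=\begin{pmatrix}X&U^T\\U&tI\end{pmatrix},\qquad \mathcal K_n=\{w\in E:M(w)\succeq0\},\qquad w_0=(I,0,1).$$

The cone $\mathcal K_n$ is closed, convex and pointed. Since $M(w_0)=I$, its interior is given by $M(w)\succ0$, or equivalently by $t>0$ and $X-U^TU/t\succ0$. Hence $\mathcal K_n$ is the closure of $\{t>0,\ tX-U^TU\succeq0\}$, which is the Siegel cone used in [7].

The last constraints of (R) say that $(X^j,Z^{j+1},t_j)\in\mathcal K_n$ and $t_j=1$. Thus (R) minimizes a linear function, subject to linear equations, over the cone

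$$\mathcal C=(\mathcal K_n)^k\times\mathbb S^n_+.$$

This is the formulation of Pólik and Terlaky.

### 2.2. The complexity parameter

Let $\mathcal Q$ be a closed convex set that has nonempty interior and contains no line. A $C^3$ function $G$ on its interior is a self-concordant barrier with parameter $\nu$, or a *$\nu$-barrier*, if it tends to $+\infty$ at every boundary point and, for each interior point $w$ and direction $h\ne0$, the function $f(\tau)=G(w+\tau h)$ satisfies

$$f''(0)>0,\qquad |f'''(0)|\le2f''(0)^{3/2},\qquad f'(0)^2\le\nu f''(0).\tag{1}$$

The complexity parameter $\vartheta(\mathcal Q)$ is the infimum of the possible values of $\nu$. With a $\nu$-barrier and a suitable starting point, interior-point methods reach accuracy $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon))$ iterations [5]. As in [7], the complexity parameter of a conic formulation means that of its cone, and we do not address initialization.

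We shall verify (1) by the familiar calculation for the semidefinite cone.

**Lemma 2.1.** *Let $N\neq0$ be a real symmetric matrix with at most $\nu$ nonzero diagonal entries. If $f$ is smooth near $0$ and*

$$f(\tau)=f(0)-\ln\det(I+\tau N)+O(\tau^4)\qquad(\tau\to0),\tag{2}$$

*then $f$ satisfies (1).*

*Proof.* Let $\lambda_i$ be the eigenvalues of $N$, so that $\ln\det(I+\tau N)=\sum_i\ln(1+\tau\lambda_i)$. Then

$$f'(0)=-\sum_i\lambda_i,\qquad f''(0)=\sum_i\lambda_i^2>0,\qquad f'''(0)=-2\sum_i\lambda_i^3.$$

The second inequality of (1) follows from $|\lambda_i|\le f''(0)^{1/2}$. For the third, Cauchy–Schwarz gives $(\operatorname{Tr}N)^2\le\nu\sum_iN_{ii}^2\le\nu\operatorname{Tr}N^2$. ∎

## 3. The Schur complement to third order

On the interior of $\mathcal K_n$ define

$$F(w)=-\ln\det\left(X-U^TU/t\right)-\ln t=-\ln\det M(w)+(n-1)\ln t.\tag{3}$$

The two expressions agree because $\det M(w)=t^n\det(X-U^TU/t)$. This identity and $0\prec X-U^TU/t\preceq X$ also give

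$$e^{-nF(w)}\le\det M(w)\,(\det X)^{n-1}.$$

Therefore $F$ tends to $+\infty$ at every boundary point of $\mathcal K_n$.

### 3.1. Moving to the identity

**Lemma 3.1.** *Let $w\in\operatorname{int}\mathcal K_n$ and $h\in E$. There is a linear automorphism $g$ of $\mathcal K_n$ such that*

$$w=g(w_0),\qquad h=g(D,V,s)\quad\text{for some }(D,V,s)\in E\text{ with }D\text{ diagonal}.$$

*Moreover, $F\circ g-F$ is constant, and $g$ multiplies the last coordinate by a positive number. In particular, $\mathcal K_n$ is homogeneous.*

*Proof.* Let

$$L=\begin{pmatrix}P&0\\R&rI\end{pmatrix},\qquad \det P\neq0,\quad r>0.$$

The congruence $Y\mapsto L^TYL$ multiplies the lower right block of $Y$ by $r^2$. Hence $M(g_L(w'))=L^TM(w')L$ defines an invertible linear map $g_L$ of $E$, which multiplies the last coordinate by $r^2$ and maps $\mathcal K_n$ onto itself. By the second expression in (3), it changes $F$ by a constant.

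For $w=(X,U,t)$, choose $P=(X-U^TU/t)^{1/2}$, $R=U/\sqrt t$ and $r=\sqrt t$. Then $L^TL=M(w)$, so $g_L(w_0)=w$. Write the first component of $g_L^{-1}(h)$ as $Q^TDQ$, with $Q$ orthogonal and $D$ diagonal. For $L'=\operatorname{Diag}(Q,I)$, the map $g_{L'}$ fixes $w_0$ and sends $(D,V,s)$ to $(Q^TDQ,VQ,s)$. Take $g=g_L\circ g_{L'}$. ∎

### 3.2. Replacing a matrix by a vector

**Lemma 3.2.** *Let $w\in\operatorname{int}\mathcal K_n$ and $h\in E$. There is a matrix $N\in\mathbb S^{n+1}$ such that*

$$F(w+\tau h)=F(w)-\ln\det(I+\tau N)+O(\tau^4).$$

*It is nonzero if $h\ne0$, and its last diagonal entry is zero if the last coordinate of $h$ is zero.*

*Proof.* By Lemma 3.1 we may assume that $w=w_0$, so that $F(w)=0$, and that $h=(D,V,s)$ with $D$ diagonal. Let $v_i$ be the Euclidean norm of the $i$th column of $V$, and take the arrow matrix

$$N=\begin{pmatrix}D&v\\v^T&s\end{pmatrix}.$$

The two final assertions are clear. For $Y\in\mathbb S^n$ and small $\tau$, put

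$$p_Y(\tau)=(1+\tau s)\det\Big(I+\tau D-\frac{\tau^2}{1+\tau s}\,Y\Big).$$

By (3) and the Schur determinant formula,

$$e^{-F(w_0+\tau h)}=p_{V^TV}(\tau),\qquad \det(I+\tau N)=p_{vv^T}(\tau).$$

In the determinant defining $p_Y$, all off-diagonal entries are $O(\tau^2)$, and every permutation other than the identity selects at least two of them. So, up to $O(\tau^4)$, the function $p_Y$ depends only on the diagonal of $Y$. The matrices $V^TV$ and $vv^T$ have the same diagonal, and therefore

$$p_{V^TV}(\tau)=p_{vv^T}(\tau)+O(\tau^4).$$

Both functions equal $1$ at $\tau=0$, so taking logarithms completes the proof. ∎

### 3.3. The complexity of the dual

On the interior of $\mathcal C$ define

$$\Phi=\sum_{j=1}^kF(X^j,Z^{j+1},t_j)-\ln\det X^{k+1}.$$

Let $\mathcal C_1$ be the section of $\mathcal C$ given by $t_1=\dots=t_k=1$, viewed as a set in the remaining variables.

**Theorem 3.3.** *Let $n\ge1$ and $k\ge0$.*

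1. *The cone $\mathcal K_n$ is homogeneous, and $F$ is an $(n+1)$-barrier for it.*
2. *The cone $\mathcal C$ is homogeneous, and $\Phi$ is an $((n+1)k+n)$-barrier for it.*
3. *The restriction of $\Phi$ is an $n(k+1)$-barrier for $\mathcal C_1$.*

*The barriers in parts 1 and 2 are logarithmically homogeneous: each satisfies $G(\alpha w)=G(w)-\nu\ln\alpha$ for $\alpha>0$, with the stated parameter $\nu$.*

*Proof.* We have seen that $F$ tends to $+\infty$ at the boundary, so part 1 follows from Lemmas 3.1, 3.2 and 2.1. Logarithmic homogeneity is immediate from (3). Congruences act transitively on the interior of $\mathbb S^n_+$, so $\mathcal C$ is a product of homogeneous cones and is homogeneous.

At a boundary point of $\mathcal C$ or $\mathcal C_1$, at least one summand of $\Phi$ tends to $+\infty$, and each summand that does not has a finite limit. Now fix an interior point and a nonzero direction. Apply Lemma 3.2 to every summand, writing the last one as $F(X^{k+1},0,1)$. Adding the expansions gives (2) with

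$$N=\operatorname{Diag}(N_1,\dots,N_{k+1})\ne0,\qquad N_j\in\mathbb S^{n+1}.$$

The last diagonal entry of $N_{k+1}$ vanishes, so $N$ has at most $(n+1)k+n$ nonzero diagonal entries. If the direction keeps all $t_j$ fixed, the last diagonal entry of every block vanishes, leaving at most $n(k+1)$. Lemma 2.1 gives parts 2 and 3. ∎

Part 2 is the bound of Pólik and Terlaky. In part 3, the second expression in (3) shows that the restricted function is the ordinary log-determinant barrier of (R). Adding up the block orders to get $2nk+n$ therefore overestimates the parameter of Ramana's own formulation. Part 3 can also be obtained from the calculus of [5], since $X-U^TU$ is quadratic.

### 3.4. The parameters are exact

It is also stated in [7] that $\vartheta(\mathcal K_n)$ equals $n+1$. The lower bound comes from the classical bound for the orthant [5, Proposition 2.3.6], whose proof we include for completeness.

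**Proposition 3.4.** *For $n\ge1$ and $k\ge0$,*

$$\vartheta(\mathcal K_n)=n+1,\qquad\vartheta(\mathcal C)=(n+1)k+n,\qquad\vartheta(\mathcal C_1)=n(k+1).$$

*Proof.* Set the variables $U$ or $Z^j$ to zero and take the symmetric matrices diagonal. In each case this section meets the interior and is an orthant $\mathbb R^d_+$, where $d$ is the claimed value. A $\nu$-barrier restricts to a $\nu$-barrier $G$ for this orthant, so it suffices to prove $\nu\ge d$.

By the last inequality in (1), the positive function $\psi=e^{-G/\nu}$ is concave. Let $\mathbf 1$ be the all-ones vector, let $e_i$ be a coordinate vector, and put $f(\tau)=G(\mathbf 1+\tau e_i)$ for $\tau>-1$. A positive concave function on $(-1,\infty)$ is nondecreasing, so $f'\le0$.

By the second inequality in (1), the function $(f'')^{-1/2}$ is $1$-Lipschitz. Its limit at $-1$ is zero, since otherwise $f''$, and hence $f$, would be bounded near $-1$. Thus $f''(\tau)\ge(1+\tau)^{-2}$, and

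$$-\partial_iG(\mathbf 1)=-f'(0)\ge\int_0^\infty f''(\tau)\,d\tau\ge1.$$

For $0<\delta<1$, the tangent inequality for $\psi$ at $\mathbf 1$ now gives

$$0<\psi\big((1-\delta)\mathbf 1\big)\le\psi(\mathbf 1)\,(1-\delta d/\nu).$$

Letting $\delta\to1$ yields $\nu\ge d$. ∎

### 3.5. Comparison with direct differentiation

If one differentiates $F$ at $w_0$ in the direction $(D,V,s)$ and writes $Y=V^TV$, self-concordance becomes the inequality

$$\left|\operatorname{Tr}D^3+3\operatorname{Tr}(DY)+3s\operatorname{Tr}Y+s^3\right|\le\left(\operatorname{Tr}D^2+2\operatorname{Tr}Y+s^2\right)^{3/2}.$$

A composition argument bounds the terms on the left separately and then needs a scalar inequality to recombine them. For the arrow matrix of Lemma 3.2, the two sides are exactly $|\operatorname{Tr}N^3|$ and $(\operatorname{Tr}N^2)^{3/2}$. This is why those estimates do not occur in our proof.

## 4. Conclusions

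The bound $(n+1)k+n$ follows from a congruence and from the fact that a permutation other than the identity moves at least two indices. The proof also gives the homogeneity of the cone and the explicit barrier used in [7].

The lower bounds in Proposition 3.4 concern the sets $\mathcal K_n$, $\mathcal C$ and $\mathcal C_1$ before the linear equations of (R) are imposed. They do not settle the question, raised in [7], of the smallest parameter that an explicit gap-free dual can have.
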